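\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\begin{document}

\title{Convex subsets of Lorentz balls and $q$-convex solid bodies: the optimal dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $-1<q<1$ and let $E\subseteq\R^n$ be a solid body that is closed under coordinatewise power means of order $q$. Examples include all Lorentz balls with non-increasing weights and exponent $q\in(0,1)$. We find a convex set $K\subseteq E$ whose Gaussian measure satisfies $\gamma_n(\R^n\setminus K)\leq e\,\gamma_n(\R^n\setminus\kappa_q^{-1}E)$, where $\kappa_q=\Vert g\Vert_1/\Vert g\Vert_q$ for a standard normal variable $g$. This is the smallest dimension-free dilation. It is less than $1.51$ for $q\geq0$, and for $q\leq-1$ no dimension-free dilation suffices. We also obtain the optimal dilation for the class of unconditional log-concave measures, and its order of magnitude for the class of all log-concave measures with a density.
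\end{abstract}

\section{Introduction}

\noindent\underline{The starting point}

\bigskip

Write $\gamma_n$ for the standard Gaussian measure on $\R^n$. Fresen \cite{Fr} considers star bodies $E$ that have a convex subset $K$ with
\begin{equation}
\gamma_n(\R^n\setminus K)\leq C\gamma_n(\R^n\setminus C^{-1}E)\label{approx}
\end{equation}
for a universal constant $C$. Guided by this property, and with an application to Dvoretzky's theorem in mind \cite{FrL}, he studies the sub-level sets of
\[
|x|_{\omega,q}=\Big(\sum_{i=1}^n\omega_ix_{[i]}^q\Big)^{1/q},\qquad 1=\omega_1\geq\dots\geq\omega_n\geq0,\quad q>0,
\]
where $x_{[1]}\geq\dots\geq x_{[n]}$ are the numbers $|x_i|$ in order. These sets are the Lorentz balls, and for $q<1$ they need not be convex.

The main result of \cite{Fr}, Theorem 7 there, treats $\omega_i=i^{-2r}$ and $q=2(p-1)$. For each $t>0$ it provides a norm $|\cdot|_\sharp$ and a number $R$ such that, for $X$ with law $\gamma_n$ and all $x\in\R^n$,
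\begin{equation}
\Pp\{|X|_\sharp\leq1\}\geq1-Ce^{-t^2/2}\qquad\text{and}\qquad|x|_\sharp\leq1\Rightarrow\sum_{i=1}^n\omega_ix_{[i]}^q\leq R.\label{fresen}
\end{equation}
The value of $R$ is shown to have the right order for constant $t$ and for $t\to\infty$. This leaves the intermediate values of $t$, and other weights. Also, a constant factor in $R$ amounts to a dilation by $C^{1/q}$, so even a value of the right order does not yield (\ref{approx}) uniformly as $q\to0$.

\bigskip

\noindent\underline{The bodies considered}

\bigskip

By a \emph{solid body} we mean a closed neighbourhood $E$ of the origin, possibly unbounded, such that $x\in E$ and $|z_i|\leq|x_i|$ for all $i$ imply $z\in E$. We call it \emph{$q$-convex} if
\[
\Big(\big(\lambda x_i^q+(1-\lambda)z_i^q\big)^{1/q}\Big)_{i=1}^n\in E\qquad\text{for all }x,z\in E\cap(0,\infty)^n,\ \lambda\in[0,1],
\]
with geometric means when $q=0$. For $q>0$ this is lattice $q$-convexity with constant one. The condition weakens as $q$ decreases. A Lorentz ball of exponent $q$ is $q$-convex, because $|x|_{\omega,q}^q$ is the maximum of $\sum\omega_{\pi(i)}|x_i|^q$ over all permutations $\pi$.

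\bigskip

\noindent\underline{The results of this paper}

\bigskip

Theorem \ref{main} shows that for $-1<q<1$ every $q$-convex solid body $E$ has a convex subset $K$ with
\[
\gamma_n(\R^n\setminus K)\leq e\,\gamma_n(\R^n\setminus\kappa_q^{-1}E),\qquad\kappa_q=\frac{\E|g|}{(\E|g|^q)^{1/q}},
\]
where $g$ is standard normal. No permutation invariance is assumed, and there is no restriction on $\gamma_n(E)$. Since $\kappa_q\leq\kappa_0=1.505\ldots$ for $q\geq0$, all Lorentz balls satisfy (\ref{approx}) with $C=e$. For $0<q<1$ it also follows that (\ref{fresen}) holds, for all weights and all $t$, with $R$ equal to $1.11$ times the exact quantile of $\sum\omega_iX_{[i]}^q$ (Corollary \ref{lorentz}).

The dilation $\kappa_q$ cannot be reduced, even if $e$ is replaced by a larger constant, and the range $q>-1$ cannot be extended (Proposition \ref{sharp}). For the class of unconditional log-concave measures the optimal dilation is $\Gamma(1+q)^{-1/q}$, and for all log-concave measures with a density it is of order $1/(1+q)$. We do not claim that the factor $e$ is optimal.

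\bigskip

\noindent\underline{Relationship to Talagrand's convexity problem}

\bigskip

Talagrand \cite{Tal} asked whether a bounded number of Minkowski additions turns any set of large Gaussian measure into one with a large convex subset. Song \cite{Song} settled the permutation invariant case, and Hua, Song and Tudose \cite{HST} the general case. In the form given by Mazhar \cite{Maz}, if $\gamma_n(A)>2/3$ then $A+A+A$ has a convex subset of measure at least $1/2$; see also Ercan \cite{Erc}. For general sets, dilation cannot replace addition \cite{Tal,Joh}.

For a $q$-convex solid body with $0<q<1$ one has $E+E+E\subseteq3^{1/q}E$. Thus if $\gamma_n(E)>2/3$, these results place a convex set of measure $1/2$ in $3^{1/q}E$. Under the same assumption Theorem \ref{main} places one in $\kappa_qE$. In addition it matches the measure of the complement however small that is, and it covers $-1<q\leq0$ and non-Gaussian measures.

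We borrow two ideas from this work. One is to split a measure into log-concave pieces with prescribed barycentres by means of softmax functions \cite[Proposition 3.3]{HST}. The other is to obtain $K$ as a sub-level set of a convex function with small integral, as in Talagrand's Hahn--Banach argument presented in \cite{HST} and in the convex program of \cite{Maz}. Lemma \ref{majorant} combines them in a form that keeps track of the measure of the complement.

\bigskip

\noindent\underline{More on the proofs}

\bigskip

If the barycentre of a log-concave piece lies outside $E$, then $q$-convexity and a one-dimensional moment comparison put a fixed proportion of that piece outside $\kappa^{-1}E$. The main difficulty is the exact Gaussian constant, since the coordinates of a piece of $\gamma_n$ can have a moment ratio larger than $\kappa_q$. Lemma \ref{tangent} is a moment comparison with constant $\kappa_q$ and a correction term, and we arrange to use only barycentres at which the total correction has the favourable sign.

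The set $K$ in Theorem \ref{main} comes from a compactness argument. For Lorentz balls, Section \ref{explicit} adds an explicit norm and an explicit $R$, optimal for every $t$ up to a universal dilation.

\section{Notation and conventions}

We write $C,c,c_0,c_1,\dots$ for positive universal constants, $|\cdot|$ for the Euclidean norm, $B_2^n$ for its unit ball, and $O=(0,\infty)^n$. A measure is \emph{unconditional} if it is invariant under changes of sign of the coordinates. A \emph{log-concave measure} always means a probability measure with a log-concave density. We use freely Pr\'ekopa's theorem \cite{Pre} that marginals of log-concave functions are log-concave. A \emph{tilt} of $\mu$ is a probability measure $h\,d\mu$ with $h:\R^n\to(0,\infty)$ bounded and log-concave.

Put $\Vert Y\Vert_q=(\E|Y|^q)^{1/q}$ and $\Vert Y\Vert_0=\exp\E\ln|Y|$. With $g$ standard normal and $-1<q<1$, let
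\[
b=\E|g|=\sqrt{2/\pi},\qquad\kappa_q=b/\Vert g\Vert_q,\qquad\lambda_q=\Gamma(1+q)^{-1/q}.
\]
By continuity $\kappa_0=2e^{\gamma/2}/\sqrt\pi$ and $\lambda_0=e^\gamma$, where $\gamma$ without a subscript is Euler's constant.

For $s>0$ let $\phi_q(s)=(s^q-1)/q$ and $\phi_0(s)=\ln s$. For $q<1$ this is increasing and concave, with derivative $s^{q-1}$. A solid body $E$ is $q$-convex exactly when the coordinatewise image of $E\cap O$ under $\phi_q$ is convex. For a probability vector $w$ we write
\[
G_w(x)=\sum_{i=1}^nw_i\phi_q(x_i),\qquad x\in O.
\]

\section{Lemmas}

The first lemma produces the convex sets.

\begin{lemma}\label{majorant}
Let $\mu$ be a log-concave measure on $\R^n$ and $U$ the interior of its support. Let $D\subseteq U$, let $T$ be a Borel set, and let $\tau>0$. Suppose that $\nu(T)\geq\tau$ for every tilt $\nu$ of $\mu$ with barycentre in $D$. Then there is a convex function $f:U\to[0,\infty)$ with $f\geq1$ on $D$ and $\int f\,d\mu\leq\mu(T)/\tau$.
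\end{lemma}

\begin{proof}
For $y\in U$, compactness of the sphere gives
\[
a(y)=\min_{|v|=1}\int\min\{1,\langle v,x-y\rangle_+\}\,d\mu(x)>0.
\]
We may assume that $D$ is non-empty. Let $(y_j)_{j\geq1}$ be a dense sequence in $D$, and fix $m\geq1$. For $v_1,\dots,v_m\in\R^n$ define
\[
\ell_0=0,\qquad\ell_j(x)=1+\langle v_j,x-y_j\rangle,\qquad f_m=\frac1m\ln\sum_{j=0}^me^{m\ell_j}.
\]
The function $f_m$ is convex and dominates each $\ell_j$. Hence $\int f_m\,d\mu\geq a(y_j)|v_j|$ for each $j$, and we may choose $v_1,\dots,v_m$ to minimize this integral. The functions
\[
h_j=\frac{e^{m\ell_j}}{\sum_{k=0}^me^{m\ell_k}},\qquad0\leq j\leq m,
\]
are positive and log-concave, and their sum is $1$. Since $\mu$ has a finite first moment we may differentiate under the integral with respect to $v_j$, which gives
\begin{equation}
\int(x-y_j)h_j(x)\,d\mu(x)=0,\qquad1\leq j\leq m.\label{critical}
\end{equation}
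So the tilt proportional to $h_j\,d\mu$ has barycentre $y_j$, and $\tau\int h_j\,d\mu\leq\int_Th_j\,d\mu$ for $j\geq1$. Also $\int h_j\ell_j\,d\mu=\int h_j\,d\mu$ for $j\geq1$, by (\ref{critical}). Integrating
\[
f_m=\sum_{j=1}^mh_j\ell_j+\frac1m\sum_{j=0}^mh_j\ln\frac1{h_j}\leq\sum_{j=1}^mh_j\ell_j+\frac{\ln(m+1)}m,
\]
we obtain $\int f_m\,d\mu\leq\mu(T)/\tau+m^{-1}\ln(m+1)$.

For $y\in U$ we have $f_m\geq f_m(y)$ on a half-space with $y$ on its boundary, so $0\leq a(y)f_m(y)\leq\int f_m\,d\mu$. The sequence $(f_m)$ is therefore pointwise bounded on $U$. By \cite[Theorem 10.9]{Roc} a subsequence converges on $U$ to a finite convex function $f\geq0$. We have $f(y_j)\geq1$ for every $j$, so $f\geq1$ on $D$ by continuity. Fatou's lemma bounds the integral.
\end{proof}

The next three lemmas are standard. Lemma \ref{grunbaum} is a form of Gr\"unbaum's inequality \cite{Gru}, and Lemma \ref{crossing} is the crossing criterion of Karlin and Novikoff \cite{KN}.

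\begin{lemma}\label{separation}
If $E$ is a $q$-convex solid body and $x\in O\setminus E$, then $G_w(x)>\sup_{E\cap O}G_w$ for some probability vector $w$.
\end{lemma}

\begin{proof}
Choose $s\in(0,1)$ with $sx\notin E$. By solidity, the open orthant $\{u:u_i>\phi_q(sx_i)\text{ for all }i\}$ misses the convex set $\phi_q(E\cap O)$. A separating functional that is bounded below on this orthant has non-negative coefficients. Normalizing them gives $\sup_{E\cap O}G_w\leq G_w(sx)<G_w(x)$.
\end{proof}

\begin{lemma}\label{grunbaum}
If $\nu$ is log-concave and $G$ is an integrable concave function on a convex set of full measure, then $\nu\{G\geq\int G\,d\nu\}\geq1/e$.
\end{lemma}

\begin{proof}
The function $S(s)=\nu\{G\geq s\}$ is log-concave, and $\nu\{S(G)\leq u\}\leq u$ for $u\in[0,1]$. By Jensen's inequality, $\ln S(\int G\,d\nu)\geq\int\ln S(G)\,d\nu\geq\int_0^1\ln u\,du=-1$.
\end{proof}

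\begin{lemma}\label{crossing}
Let $Y,Z>0$ have the same finite mean and densities $f_Y,f_Z$ on $(0,\infty)$. Suppose that $\{f_Y>f_Z\}$ is an interval, as is the case when $f_Z>0$ and $f_Y/f_Z$ is log-concave. Then $\E\phi(Y)\geq\E\phi(Z)$ for every concave $\phi$ for which both sides are finite. In particular, if $Y>0$ has a log-concave density and mean $y$, then
\begin{equation}
\operatorname{Var}Y\leq y^2\qquad\text{and}\qquad\E\phi_q(\lambda_qY)\geq\phi_q(y)\quad(-1<q<1).\label{exponential}
\end{equation}
\end{lemma}

\begin{proof}
Assume that the laws differ, and let $s_1<s_2$ be the endpoints of the interval. Affine functions integrate to zero against $f_Y-f_Z$, so this difference changes sign at least twice, and $0<s_1<s_2<\infty$. If $\ell$ is the affine function that agrees with $\phi$ at $s_1$ and $s_2$, then $(\phi-\ell)(f_Y-f_Z)\geq0$. Integrating proves the first claim. For (\ref{exponential}), take $Z$ exponential with mean $y$.
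\end{proof}

The remaining two lemmas are needed only for the exact Gaussian constant. For $q\in(-1,1)\setminus\{0\}$ define
\[
\rho=\kappa_q^{-q}=\frac{\E|g|^q}{b^q},\qquad\eta(q)=\frac b{1-b^2}\left(\frac{\E|g|^{q+1}}{\E|g|^q}-b\right),
\]
\[
\delta=\eta(q)-q,\qquad d=d(q)=\frac\delta{q(1-q)}.
\]

\begin{lemma}\label{constants}
The function $d$ extends to a positive continuous function on $[-1,1]$. For $q\in(-1,1)\setminus\{0\}$,
\begin{equation}
\frac1d+2(1-q)>\frac{b^2}{(1-b^2)^2},\qquad1+\delta>0,\qquad\frac{1-\rho(1+\delta)}q\geq0.\label{three}
\end{equation}
Moreover $\kappa_q^q<1.11$ for $0<q<1$.
\end{lemma}

\begin{proof}
For a smooth function $\chi$ with $\chi(0)=0$, the integral formula for divided differences reads
\begin{equation}
\frac{\chi(q)-q\chi(1)}{q(1-q)}=-\int_0^1\int_0^{1-s}\chi''(s+qv)\,dv\,ds.\label{divided}
\end{equation}
We have $\E|g|^s=2^{s/2}\Gamma((1+s)/2)/\sqrt\pi$, and an integration by parts in the beta integral gives
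\[
\frac{\E|g|^{q+1}}{\E|g|^q}=\frac{\sqrt2\,\Gamma(1+q/2)}{\Gamma((1+q)/2)}=\frac1{\sqrt{2\pi}}\int_0^1\frac{1-v^{(1+q)/2}}{v^{1/2}(1-v)^{3/2}}\,dv.
\]
Thus $-\eta''$ is positive and convex. As $\eta(0)=0$ and $\eta(1)=1$, (\ref{divided}) shows that $d$ is positive and convex. Its limiting values are
\begin{align*}
d(-1)&=\frac{4-\pi}{2(\pi-2)}=0.3759\ldots,\\
d(0)&=\eta'(0)-1=\frac{2\ln2}{\pi-2}-1=0.2143\ldots,\\
d(1)&=1-\eta'(1)=1-\frac{\pi(1-\ln2)}{\pi-2}=0.1555\ldots.
\end{align*}
Hence, for $0\leq s\leq1$,
\begin{equation}
d(s)\leq0.215-0.059s,\qquad d(-s)\leq0.215+0.162s.\label{chords}
\end{equation}
Together with $1/d\geq8-16d$, these bounds give
\[
\frac1d+2(1-q)\geq6.56-1.056|q|>5>\frac{2\pi}{(\pi-2)^2}=\frac{b^2}{(1-b^2)^2}.
\]

Let $0<q<1$, so that $\delta>0$. Apply (\ref{divided}) to $\chi(s)=\ln\E|g|^s$, whose second derivative $\sum_{k\geq0}(s+1+2k)^{-2}$ is decreasing. It follows that $-\ln\rho/(q(1-q))$ decreases on $(0,1)$, from $\ln\kappa_0<0.41$ to $\chi'(1)-\chi(1)=(\ln\pi-\gamma)/2>0.28$. The upper bound gives $\kappa_q^q\leq e^{0.41/4}<1.11$. Since $d<0.28$, the lower bound gives $\rho\leq e^{-\delta}\leq1/(1+\delta)$.

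Now let $q=-s$ with $0<s<1$. Lemma \ref{crossing}, with $Y$ uniform on $(0,2b)$ and $Z=|g|$, gives $\rho\geq2^q/(1+q)$. The function $(2^s-1)/s$ is convex, so $2^s\leq1+0.7s+0.3s^2$. By (\ref{chords}),
\[
0<\frac1\rho\leq(1-s)2^s\leq1-s(0.3+0.4s+0.3s^2)\leq1-s(1+s)d=1+\delta.
\]
This completes the proof of (\ref{three}).
\end{proof}

\begin{lemma}\label{tangent}
Let $-1<q<1$, and let $Y$ have density $h(s)e^{-s^2/2}$ on $(0,\infty)$ with $h$ log-concave. If $y=\E Y$, then
\[
\E\phi_q(\kappa_qY)\geq\phi_q(y)+(1-q)d(q)\,\phi_q'(y)(y-b).
\]
\end{lemma}

\begin{proof}
We take $q\neq0$, since $q=0$ follows by dominated convergence.

\smallskip
\noindent\underline{Reduction to truncated normal laws.} For $\theta\in\R$ and $a>-1$ let $Z_a(\theta)=\int_0^\infty s^ae^{\theta s-s^2/2}\,ds$. The law $N(\theta,1)$ conditioned to be positive has mean, $q$th moment and variance
\[
y=Z_1/Z_0,\qquad m=Z_q/Z_0,\qquad V=y',
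\]
where primes denote derivatives in $\theta$. The map $\theta\mapsto y$ increases from $0$ to $\infty$, and $y(0)=b$. By Lemma \ref{crossing} it suffices to treat these laws. For them the assertion is that
\[
u:=\frac1q\left(1-\frac{\rho\ell}m\right)\geq0,\qquad\text{where }\ell=(1+\delta)y^q-\delta by^{q-1}.
\]
At $\theta=0$ we have $m=\rho b^q=\rho\ell$, and
\[
\frac{\ell'}\ell=\frac{(q+\delta)(1-b^2)}b=\frac{\E|g|^{q+1}}{\E|g|^q}-b=\frac{m'}m.
\]
So $u(0)=u'(0)=0$. As $\theta\to\infty$ we have $m/y^q\to1$, and $u$ tends to $(1-\rho(1+\delta))/q$, which is non-negative by (\ref{three}). As $\theta\to-\infty$ we have $y\to0$, while $m/y^q$ stays between $1$ and $\Gamma(1+q)$ by Jensen's inequality and (\ref{exponential}). Since $\delta/q>0$, in this limit $u\to+\infty$.

\smallskip
\noindent\underline{A differential equation.} We have $Z_a'=Z_{a+1}$, and integration by parts gives $Z_a''=\theta Z_a'+(a+1)Z_a$. Consequently
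\begin{equation}
V=1+\theta y-y^2,\qquad y''+(2y-\theta)y'=y,\qquad m''+(2y-\theta)m'=qm.\label{odes}
\end{equation}
Write $\mathcal Lv=v''+(2y-\theta)v'-qv$. Then $\mathcal Lm=0$ and $\mathcal L(y^a)=a(a-1)y^{a-2}V^2+(a-q)y^a$ for all real $a$. Hence
\[
\mathcal L\ell=\delta b\,y^{q-3}V^2\Delta,\qquad\Delta=r^2-\alpha y-\beta,
\]
where
\[
r=\frac yV,\qquad\alpha=\frac{1+\delta}{bd}>0,\qquad\beta=(1-q)(2-q)>0.
\]
The function $W=Z_0^2e^{-\theta^2/2}$ satisfies $W'=(2y-\theta)W$. Therefore
\begin{equation}
(Wm^2u')'=-\frac\rho q\,Wm\,\mathcal L\ell,\label{wronskian}
\end{equation}
and the right side has the sign of $-\Delta$.

\smallskip
\noindent\underline{The sign of $\Delta$.} Regard $r$ and $\Delta$ as functions of $y\in(0,\infty)$. Since $\alpha b+\beta=1/d+2(1-q)$, (\ref{three}) gives $\Delta(b)<0$. By (\ref{exponential}) we have $r\geq1/y$, so $\Delta>0$ for small $y$. From (\ref{odes}),
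\[
\frac{dV}{dy}=r+\frac1r-y-\frac1y,\qquad\frac{dr}{dy}=\frac{r^2}y\left(y+\frac1y-r\right).
\]
At any zero of $\Delta$ it follows that
\[
\frac y{2r^2}\frac{d\Delta}{dy}=H(y):=y\sqrt{\alpha y+\beta}+\sqrt{\frac\alpha y+\frac\beta{y^2}}-(\alpha y+\beta)-\frac12+\frac\beta{2(\alpha y+\beta)}.
\]
The function $H$ is strictly convex on $(0,\infty)$: its first and last terms are strictly convex, and its second term is log-convex.

Suppose that $\Delta$ were negative, positive and negative at points $y_1<y_2<y_3$. Let $z_k$ be the largest zero of $\Delta$ below $y_k$. Then $z_1<z_2<z_3$, with $H(z_1)\leq0$, $H(z_2)\geq0$ and $H(z_3)\leq0$. This contradicts strict convexity. So there is an open interval containing $b$ such that $\Delta\leq0$ inside it and $\Delta\geq0$ outside it.

\smallskip
\noindent\underline{Conclusion.} By (\ref{wronskian}), $Wm^2u'$ is non-decreasing on an interval around $\theta=0$ and non-increasing on each component of the complement. It vanishes at $0$. Thus, as $\theta$ moves away from $0$ in either direction, $u$ is first non-decreasing and then possibly non-increasing. Since $u(0)=0$ and both limits at infinity are non-negative, $u\geq0$ everywhere.
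\end{proof}

\section{Statement and proof of the main result}

\begin{theorem}\label{main}
Let $n\geq1$ and $-1<q<1$. Let $E\subseteq\R^n$ be a $q$-convex solid body, and let $\mu$ be a probability measure on $\R^n$ with a log-concave density. With $\kappa$ as in any of the cases below, there is a closed convex set $K\subseteq E$ such that
\begin{equation}
\mu(\R^n\setminus K)\leq e\,\mu(\R^n\setminus\kappa^{-1}E).\label{mainbound}
\end{equation}

\textbf{Case I:} $\mu=\gamma_n$ and $\kappa=\kappa_q$. If $\gamma_n(\kappa_q^{-1}E)>1-1/e$, then also $\gamma_n(K)\geq1/2$.

\textbf{Case II:} $\mu$ is unconditional and $\kappa=\lambda_q$.

\textbf{Case III:} $\mu$ is arbitrary and $\kappa=C/(1+q)$.

\smallskip
\noindent In Cases I and II the set $K$ is a solid body, and it is invariant under permutations of the coordinates if $E$ and $\mu$ are.
\end{theorem}

\begin{proof}
Put $\varepsilon=\mu(\R^n\setminus\kappa^{-1}E)$. If $e\varepsilon\geq1$, a small cube centred at the origin will do. So assume that $e\varepsilon<1$.

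In Cases I and II let $\mu_+$ be $\mu$ conditioned on $O$. It is log-concave, and it is the image of $\mu$ under $x\mapsto(|x_i|)_1^n$. Let $U\subseteq O$ be the interior of its support, and let $T=O\setminus\kappa^{-1}E$, so that $\mu_+(T)=\varepsilon$. We shall find a convex $f:U\to[0,\infty)$ with
\begin{equation}
f\geq1\text{ on }U\setminus E,\qquad\int f\,d\mu_+\leq e\varepsilon.\label{goal}
\end{equation}
Given $f$, let $K$ be the closure of
\[
\{z\in\R^n:\text{there is }x\in U\text{ with }f(x)<1\text{ and }|z_i|\leq x_i\text{ for all }i\}.
\]
This is a convex solid body contained in $E$, and $\mu(\R^n\setminus K)\leq\mu_+\{f\geq1\}\leq e\varepsilon$. When $E$ and $\mu$ are permutation invariant we first average $f$ over permutations, which preserves (\ref{goal}).

\medskip
\noindent\textbf{Case I.} Here $U=O$, and $\mu_+$ has barycentre $\mathbf b=(b,\dots,b)$. Let $D$ be the set of $y\in O$ for which some probability vector $w$ satisfies both
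\begin{equation}
G_w(y)>\sup_{E\cap O}G_w\qquad\text{and}\qquad\langle\nabla G_w(y),y-\mathbf b\rangle\geq0.\label{good}
\end{equation}
Let $\nu$ be a tilt of $\mu_+$ with barycentre $y\in D$, and take $w$ as in (\ref{good}). By Pr\'ekopa's theorem, each coordinate marginal of $\nu$ has a density of the form required in Lemma \ref{tangent}. Summing that lemma with weights $w_i$ gives
\[
\int G_w(\kappa x)\,d\nu(x)\geq G_w(y)+(1-q)d(q)\langle\nabla G_w(y),y-\mathbf b\rangle\geq G_w(y).
\]
If $G_w(\kappa x)\geq G_w(y)$ then $\kappa x\notin E$. Hence $\nu(T)\geq1/e$ by Lemma \ref{grunbaum}. Lemma \ref{majorant} now provides a convex $f:O\to[0,\infty)$ with $f\geq1$ on $D$ and $\int f\,d\mu_+\leq e\varepsilon$. By Jensen's inequality, $f(\mathbf b)<1$.

We must still show that $f(x)\geq1$ for every $x\in O\setminus E$. Take $w$ from Lemma \ref{separation}, and let $y$ maximize $G_w$ on the segment $[\mathbf b,x]$. The first condition in (\ref{good}) holds because $G_w(y)\geq G_w(x)$. The second holds because $G_w$ does not exceed $G_w(y)$ between $y$ and $\mathbf b$. So $y\in D$, and
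\[
1\leq f(y)\leq\max\{f(\mathbf b),f(x)\}.
\]
Since $f(\mathbf b)<1$, this proves (\ref{goal}).

For the additional claim, set $\tilde f(z)=\inf\{f(x):x\in O,\ x_i\geq|z_i|\text{ for all }i\}$. This is a finite convex function on $\R^n$, with $\int\tilde f\,d\gamma_n<1$ and $\{\tilde f<1\}\subseteq K$. Kwapie\'n \cite{Kwa} proved that the Gaussian median of a convex function is at most its mean. Hence $\gamma_n(K)\geq1/2$.

\medskip
\noindent\textbf{Case II.} Take $D=U\setminus E$. Let $\nu$ be a tilt of $\mu_+$ with barycentre $y\in D$, and take $w$ from Lemma \ref{separation} applied to $y$. The coordinate marginals of $\nu$ are log-concave, so (\ref{exponential}) gives $\int G_w(\kappa x)\,d\nu(x)\geq G_w(y)$. As before $\nu(T)\geq1/e$, and Lemma \ref{majorant} gives (\ref{goal}).

\medskip
\noindent\textbf{Case III.} Replacing $q$ by $\min\{q,-1/2\}$ changes $1+q$ by a factor of at most $4$, so we may assume that $q\leq-1/2$. Gu\'edon's inequality \cite{Gue} states that
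\[
\Vert Y\Vert_q\geq c_0(1+q)\Vert Y\Vert_1\qquad(-1<q<0)
\]
for every real random variable $Y$ with a log-concave density. Put $\kappa=4/(c_0(1+q))$ and $T=\R^n\setminus\kappa^{-1}E$. Let $U$ now be the interior of the support of $\mu$, and let $D$ consist of the points of $U\setminus E$ with no zero coordinate.

Let $\nu$ be a tilt of $\mu$ with barycentre $y\in D$, and take $w$ from Lemma \ref{separation} applied to $(|y_i|)_1^n$. Then
\[
\int\sum_iw_i|\kappa x_i|^q\,d\nu(x)\leq4^q\sum_iw_i|y_i|^q\leq\frac12\sum_iw_i|y_i|^q.
\]
By Markov's inequality, $\sum w_i|\kappa x_i|^q\leq\sum w_i|y_i|^q$ on a set of $\nu$-measure at least $1/2$. Since $q<0$, this set lies in $T$. Lemma \ref{majorant} gives a convex $f\geq0$ on $U$ with $\int f\,d\mu\leq2\varepsilon$ and $f\geq1$ on $D$. As $D$ is dense in $U\setminus E$, the closure of $\{f<1\}$ is the required set $K$.
\end{proof}

For non-convex Lorentz balls we obtain the following form of (\ref{fresen}).

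\begin{corollary}\label{lorentz}
Let $0<q<1$, $1=\omega_1\geq\dots\geq\omega_n\geq0$ and $t>0$. Let $X$ have law $\gamma_n$, and define $R_t$ by $\Pp\{\sum\omega_iX_{[i]}^q>R_t\}=e^{-t^2/2}$. There is a norm $|\cdot|_\sharp$, invariant under permutations and changes of sign of the coordinates, such that
\[
\Pp\{|X|_\sharp\leq1\}\geq1-e^{1-t^2/2}\quad\text{and}\quad|x|_\sharp\leq1\Rightarrow\sum_{i=1}^n\omega_ix_{[i]}^q\leq\kappa_q^qR_t\leq1.11R_t.
\]
\end{corollary}

\begin{proof}
Apply Case I to the bounded body $E=\{x:|x|_{\omega,q}^q\leq\kappa_q^qR_t\}$, and let $|\cdot|_\sharp$ have unit ball $K$. The last inequality is part of Lemma \ref{constants}.
\end{proof}

\section{Explicit bounds and sharpness}\label{explicit}

The norms in \cite{Fr} are explicit. At the price of a larger universal dilation we can keep this feature, with one norm that serves all $\omega$ and $q$. For $t\geq0$ let
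\[
P=\Big\{x\in\R^n:\sum_{i=1}^ne^{x_i^2/4}\leq3n\Big\},\qquad K_t=P+tB_2^n.
\]
Bodies of vectors with subgaussian coordinates, such as $P$, were used for permutation invariant sets by Talagrand \cite{Tal} and Song \cite{Song}. Put $\xi_i=\sqrt{\ln(3n/i)}$ and
\[
L(t)=\max\{|\xi+h|_{\omega,q}:h_1\geq\dots\geq h_n\geq0,\ |h|\leq t\}.
\]

\begin{proposition}\label{formula}
Let $0<q<\infty$, $1=\omega_1\geq\dots\geq\omega_n\geq0$ and $t\geq0$, and let $X$ have law $\gamma_n$. Then $|x|_{\omega,q}\leq3L(t)$ on $K_t$, and
\[
\Pp\{X\notin K_t\}\leq\tfrac12e^{-t^2/2}\leq\Pp\{|X|_{\omega,q}\geq cL(t)\}.
\]
Moreover $\max\{A,Bt^q\}\leq L(t)^q\leq2^q(A+Bt^q)$, where
\[
A=\sum_{i=1}^n\omega_i\Big(\ln\frac{3n}i\Big)^{q/2},\qquad
B=\begin{cases}\big(\sum_{i=1}^n\omega_i^{2/(2-q)}\big)^{(2-q)/2},&q<2,\\1,&q\geq2.\end{cases}
\]
\end{proposition}

\begin{proof}
By H\"older's inequality, the maximum of $\sum\omega_ih_i^q$ over the admissible $h$ is $Bt^q$. It is attained with $h_i$ proportional to $\omega_i^{1/(2-q)}$ if $q<2$, and at $h=te_1$ otherwise. The bounds on $L(t)^q$ follow.

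Since $\E e^{g^2/4}=\sqrt2$, Markov's inequality gives $\gamma_n(P)\geq1/2$. The Gaussian isoperimetric inequality then gives $\Pp\{X\notin K_t\}\leq\Pp\{g>t\}\leq\frac12e^{-t^2/2}$. Let $x=z+v$ with $z\in P$ and $|v|\leq t$. The sequence $h_i=v_{[\lceil i/2\rceil]}/\sqrt2$ is admissible, and with $j=\lceil i/2\rceil$,
\[
x_{[i]}\leq z_{[j]}+v_{[j]}\leq2\xi_j+\sqrt2h_i\leq3(\xi_i+h_i).
\]
Thus $|x|_{\omega,q}\leq3L(t)$.

For the lower bound, fix $c_1>0$ with $\Pp\{|g|\geq c_1s\}\geq e^{-s^2/2}$ for all $s\geq1$, and put $u_i=(n+1-i)/n$. With $k=n+1-i$,
\[
\Pp\{X_{[i]}<u_i/20\}\leq\binom nk\Big(\frac k{20n}\Big)^k\leq\Big(\frac e{20}\Big)^k.
\]
These probabilities sum to less than $1/4$. For $i\leq n/1200$, the number of $j$ with $|X_j|\geq c_1\xi_i$ is binomial with mean at least $\sqrt{ni/3}\geq20i$. Chernoff's bound gives $\Pp\{X_{[i]}<c_1\xi_i\}\leq e^{-20i/8}$, and these probabilities also sum to less than $1/4$. For $i>n/1200$ we have $\xi_i<3$. So, with $c_2=\min\{c_1,1/60\}$, the event
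\[
\Omega_1=\{X_{[i]}\geq c_2u_i\xi_i\text{ for all }i\}
\]
has probability at least $1/2$.

Let $h$ attain $L(t)$, and let $\Omega_2$ be the event that $|X_i|\geq c_1h_i$ whenever $h_i\geq1$. By independence, $\Pp(\Omega_2)\geq e^{-t^2/2}$. Both events are increasing in the independent variables $|X_i|$, so Harris's inequality \cite{Har} gives $\Pp(\Omega_1\cap\Omega_2)\geq\frac12e^{-t^2/2}$. On the intersection, $X_{[i]}\geq\frac12c_2u_i(\xi_i+h_i)$ for all $i$, because $h$ is non-increasing and $\xi_i\geq1$. Finally, by Chebyshev's sum inequality,
\[
\sum_{i=1}^n\omega_i(\xi_i+h_i)^qu_i^q\geq L(t)^q\,\frac1n\sum_{i=1}^nu_i^q\geq\frac{L(t)^q}{1+q}\geq\Big(\frac{L(t)}e\Big)^q.
\]
So we may take $c=c_2/(2e)$.
\end{proof}

\begin{remark}\normalfont
Proposition \ref{formula} gives (\ref{fresen}) with $R=6^q(A+Bt^q)$, and this is optimal for every $t$ up to a factor $C^{1+q}$. To compare with \cite{Fr}, take $n\geq3$, $\omega_i=i^{-2r}$ and $q=2(p-1)$ with $1<p<3/2$. Suppose that $\sigma=2-2r-p$ lies in $[-1,1]$, and let $N=\min\{\ln n,1/|\sigma|\}$. Then
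\[
B=\Big(\sum_{i=1}^ni^{-1+\sigma/(2-p)}\Big)^{2-p}
\]
is of order $n^{\sigma_+}N^{2-p}$. The corresponding coefficient in Case II of \cite[Theorem 7]{Fr} is of order $n^{\sigma_+}N$. The smaller power of $N$ is obtained in Case IV of that theorem for $\sigma=0$.
\end{remark}

We finish by showing that the dilations in Theorem \ref{main} are optimal.

\begin{proposition}\label{sharp}
Let $Y$ be standard normal or symmetric exponential, and let $\mu_n$ be the law of $n$ independent copies of $Y$. Let $q<1$ and $0<\kappa<\Vert Y\Vert_1/\Vert Y\Vert_q$, the ratio being infinite when $q\leq-1$. There are $q$-convex solid bodies $E_n\subseteq\R^n$ such that
\[
\mu_n(\R^n\setminus\kappa^{-1}E_n)\to0,
\]
while $\mu_n(\R^n\setminus K)\geq1/e$ for every convex $K\subseteq E_n$. For $0<q<1$ they are Lorentz balls with constant weights.
\end{proposition}

\begin{proof}
Choose $s$ with $\kappa\Vert Y\Vert_q<s<\Vert Y\Vert_1$. Let $M(x)=(\frac1n\sum|x_i|^q)^{1/q}$, read as the geometric mean if $q=0$ and extended by continuity to the coordinate hyperplanes. Put $E_n=\{M\leq s\}$. By the law of large numbers, $M$ tends in $\mu_n$-probability to $\Vert Y\Vert_q$. This includes $q\leq-1$, where $\E|Y|^q=\infty$ and the limit is $0$. The first claim follows.

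Conditioned on any orthant, $\mu_n$ is log-concave, and the coordinates of its barycentre are $\pm\Vert Y\Vert_1$. This point lies outside $E_n$. So some non-constant affine function vanishes there and is non-positive on $K$. By Lemma \ref{grunbaum}, $K$ misses a proportion at least $1/e$ of each orthant.
\end{proof}

For $-1<q<1$ the ratio $\Vert Y\Vert_1/\Vert Y\Vert_q$ equals $\kappa_q$ in the normal case and $\lambda_q$ in the exponential case. Hence no smaller dilation works in Case I or Case II, whatever dimension-free constant replaces $e$ in (\ref{mainbound}). Since $\lambda_q\geq c/(1+q)$, the order in Case III is optimal too. For $q\leq-1$, property (\ref{approx}) fails in the class of $q$-convex solid bodies for every constant $C$.

\end{document}
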